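# Contingent Interference Pricing: A Quasi-Polynomial Approximation Scheme for Planar Fading MIMO-OFDM Networks with Time Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an interference pricing algorithm that approaches the global optimum of the sum-utility problem in a multi-antenna OFDM network. Each utility is a nonnegative, nondecreasing, concave function of a user's total rate. Interference is treated as noise, and sub-channels may be time shared. The nodes are placed arbitrarily in the plane and have a fixed number of antennas, and the links have path loss and independent Rayleigh or Rician fading. With high probability over the fading, the algorithm attains a fraction $1-\varepsilon$ of the optimum in $\exp(O(\varepsilon^{-8}\log^7(MK\Gamma/\varepsilon)))$ operations, for $M$ users, $K$ sub-channels and SNR dynamic range $\Gamma$. Without time sharing, each user loses in addition the rate of $O(\varepsilon^{-2}\log M)$ sub-channels. The method makes prices contingent on short labels shared by clusters of users, which turns the problem into a convex one. Approximation becomes NP-hard if either the fading assumption or the additive loss is removed.**

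## I. Introduction

Choosing powers, beams and sub-channels for interfering links is a non-convex problem. Interference pricing [1] addresses it by having each receiver announce the marginal cost of interference, to which the transmitters respond. Shi, Berry and Honig [2] extended the method to OFDM networks in which utility depends on a user's total rate. Their algorithm increases the total utility monotonically, and its fixed points satisfy the Karush-Kuhn-Tucker (KKT) conditions. As they point out, this does not imply optimality.

We show that prices can bring the network arbitrarily close to its global optimum. The channel model is the kind simulated in [2], with distance attenuation and independent fading on every link. We allow arbitrary positions and power budgets, multiple antennas, and transmitters that serve many users. The problem therefore includes joint scheduling, linear precoding and power control in a multi-cell downlink. Its optimum may exploit deep fades, zero-forcing and spatial interference alignment, so the effective gains are not determined by distances.

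In the *Contingent Distributed Pricing (CDP)* algorithm, users are split recursively into clusters. Each split carries a *label* describing a few fictitious transmissions. The interference that these would cause is an *allowance*, and prices keep the expected actual interference below it. Since rate is convex in interference, a bound in expectation is enough. We prove that labels of polylogarithmic length suffice to recover the entire time-sharing rate region within a factor $1-\varepsilon$. For a fixed number of antennas and fixed $\varepsilon$, the resulting convex program has size quasi-polynomial in $M$, $K$ and $\Gamma$.

Later pricing algorithms [3], [4] and the weighted MMSE algorithm [5] also guarantee stationarity rather than global optimality. Exact optimization is NP-hard [6], [7]. Dual decomposition over sub-channels [8], [9] leaves a joint search over all users on each sub-channel, and the known worst-case bounds for global methods such as [10] are exponential in $M$. Polynomial-time algorithms with logarithmic [11] and doubly logarithmic [12] approximation ratios are known for single-antenna links with deterministic path loss. We know of no earlier approximation scheme, subexponential in $M$, for multi-antenna networks with arbitrary placement and fading.

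Several of our tools are borrowed. These are randomized geometric dissection [13], ring separators [14], importance sampling of sums and matrices [15], [16], flow formulations of dynamic programs [17], and averaged dual iterations [18]. Convexity in the interference was used for pricing in [3]. The two main new steps are a sparse description of the interference between clusters, valid for all powers and beams, and its enforcement through contingent prices.

Section II gives the model. Section III presents the algorithm and its guarantees, Section IV gives hardness results, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

There are $M\ge2$ users and $K$ sub-channels. Each user has its own receiver, and several users may share a transmitter. Transmitters have $N_t$ antennas and receivers have $N_r$, and $N=\max\{N_t,N_r\}$. The nodes occupy distinct points of the plane.

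Let $d_{ji}$ be the distance from the transmitter of user $j$ to receiver $i$. The channel between them on sub-channel $k$ is

$$H_{ji}^k=\sqrt{g_{ji}}\;\Xi_{ji}^k,\qquad g_{ji}=g(d_{ji}).$$

The path loss $g$ is positive and nonincreasing, with $g(2d)\ge g(d)/\kappa$ for a constant $\kappa$. Every power law qualifies. Implicit constants may depend on $\kappa$, logarithms are natural, and we omit $k$ when it is fixed.

A *profile* $\mathbf Q=(Q_1,\dots,Q_M)$ lists the transmit covariances on one sub-channel. User $i$ is *active* if $Q_i\ne0$. With unit noise, put

$$A_{ji}=H_{ji}Q_jH_{ji}^\dagger,\qquad W_i=I+\sum_{j\ne i}A_{ji}.$$

The rate of user $i$ is $\rho_i=\phi(A_{ii},W_i)$, where $\phi(A,W)=\log\det(I+W^{-1}A)$.

An *allocation* assigns to each sub-channel a random profile $\mathbf Q^k$ with finitely many values, whose probabilities are time fractions. It is *static* if the profiles are deterministic. The total rate of user $i$ is $c_i=\sum_k\mathbb E\rho_i^k$. Its utility $u_i$ is nondecreasing, concave and finite on $(0,\infty)$. Let $P_j$ be the budget of the transmitter of user $j$, and let $\mathcal T_j$ be the set of users which that transmitter serves. The problem is

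$$\max\ \sum_i u_i(c_i)\quad\text{s.t.}\quad\sum_{i\in\mathcal T_j}\sum_k\mathbb E\operatorname{tr}Q_i^k\le P_j\ \text{ for all }j.\tag{P$_0$}$$

Write $\mathcal R$ for the set of feasible rate vectors and $U^*$ for the supremum. The problem in [2] is the static version with $N=1$ and unshared transmitters.

Let $\Gamma\ge1$ satisfy $P_j\|H_{ji}^k\|^2\le\Gamma$ and $P_i\|H_{ii}^k\|^2\ge1/\Gamma$ for all $i,j,k$. Then

$$\rho_i\le N\log(1+\Gamma\operatorname{tr}Q_i/P_i),\tag{1}$$

so no total rate exceeds $c_{\max}=KN\log(1+\Gamma)$.

We need one deterministic property of the fading. It says that many transmitters cannot leave a clean dimension at many receivers.

*Definition 1:* For $\beta\ge1$ and an integer $m\ge1$, the fading is *$(\beta,m)$-regular* if the following hold on every sub-channel.

1) $\|\Xi_{ji}\|^2\le\beta$ for all $i,j$.
2) For every set $J$ of at least $m$ distinct transmitters and all unit vectors $v_j$, $j\in J$, fewer than $m$ receivers $i$ violate
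$$\sum_{j\in J}\Xi_{ji}v_jv_j^\dagger\Xi_{ji}^\dagger\succeq|J|\,I.$$

*Proposition 1:* Suppose each fading matrix is $\bar G+G$, where $\bar G$ is deterministic with norm at most $a_0$ and $G$ has i.i.d. $\mathcal{CN}(0,1)$ entries. Suppose the matrices of different transmitter-receiver pairs on the same sub-channel are independent. Then, after a constant rescaling of $g$, the fading is $(\beta,m)$-regular with probability at least $1-2/(MK)^2$, where $\beta,m=O(\log MK)$ for fixed $N$ and $a_0$.

The proof is in Appendix A. Dependence across sub-channels is arbitrary. All of our guarantees hold for each regular realization.

## III. Distributed Pricing Algorithm

Fix $0<\varepsilon<1$, let $L=\log(MKN\Gamma/\varepsilon)$, and set

$$\delta=\frac{\varepsilon}{13},\quad\tau=\frac{\delta^2}{2M\Gamma},\quad\Lambda=\frac{\Gamma N^2}{\tau^2},\quad\eta=\frac{\delta}{2MKN\Gamma},$$

$$D=\lceil40\log M\rceil,\qquad T=\lceil2D/\delta\rceil .$$

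### A. A Convex Reformulation

*Codebooks.* Let $\mathcal Q_j$ be the set of positive semidefinite $N_t\times N_t$ matrices of trace at most $2M\Lambda P_j$ whose entries have real and imaginary parts in $(\eta P_j/2N)\mathbb Z$. Then $\log|\mathcal Q_j|=O(N^2L)$. For $Q\succeq0$, rounding the entries of $Q+(\eta P_j/2)I$ to this lattice gives a Hermitian matrix $\lceil Q\rceil$ with

$$Q\preceq\lceil Q\rceil\preceq Q+\eta P_jI.\tag{2}$$

We put $\lceil0\rceil=0$.

*Splitting a cluster.* Let $S$ be a set of more than 40 users. Take a smallest closed disk that is centered at a receiver of $S$ and contains at least $|S|/40$ receivers of $S$. Call its center $o$ and its radius $R>0$, and let $d_0=R/T$.

A user $i\in S$ is *long* if $d_{ii}>d_0$ and one of its two endpoints is within distance $2R$ of $o$. For $t\in\{0,\dots,T-1\}$, consider the ring

$$\{z:\ R+td_0<|z-o|\le R+(t+1)d_0\}.$$

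A user that is not long is *inner* if both of its endpoints lie in the disk enclosed by the ring, and *outer* if both lie beyond the ring. Any remaining user that is not long has an endpoint in the ring. For a given user this happens for at most two values of $t$. If $2\le|S|\le40$, we declare all users long.

There are at most $39|S|/40$ outer users. The disk of radius $2R$ about $o$ is covered by 36 squares of diameter less than $R$. By minimality, each holds fewer than $|S|/40$ receivers of $S$. Hence there are at most $36|S|/40$ inner users.

*Labels.* A label for $S$ is a triple $a=(t,F,\hat{\mathbf Q})$. Here $t$ is a ring index, $F$ is a set of at most $s$ long users, and the *sketch* $\hat{\mathbf Q}\in\prod_j\mathcal Q_j$ has at most $s$ nonzero entries. The integer $s=O(N^4(m+\beta)\varepsilon^{-8}L^4)$ is fixed in Lemma 4.

The *children* of the label are the inner set and the outer set, when nonempty, and the singletons $\{j\}$ for $j\in F$. Users of $S$ in no child stay silent. For $i$ in a child, define

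$$X_i(\mathbf Q)=\sum_{j\text{ in the other children}}H_{ji}Q_jH_{ji}^\dagger .$$

The allowance of receiver $i$ at this split is $X_i(\hat{\mathbf Q})$.

*States.* Each sub-channel has a root state, whose cluster contains all users. If state $h$ has a cluster of at least two users, each label $a$ and child $C$ give a new state $(h,a,C)$ with cluster $C$. Cluster sizes shrink by a factor of at most $39/40$, so a path from a root has at most $D$ splits.

A state $h$ with cluster $\{i\}$ is *terminal*, and its labels are the covariances $Q\in\mathcal Q_i$. Let $W(h)$ be $I$ plus the allowances of $i$ along the path to $h$. The total number of state-label pairs is

$$n_x=\exp O(DsN^2L)=\exp O\big(N^6(m+\beta)\varepsilon^{-8}L^6\big).\tag{3}$$

*The program.* A *flow* is a nonnegative vector $x(h,a)$ such that $\sum_ax(h,a)=1$ at each root and $\sum_{a'}x((h,a,C),a')=x(h,a)$ at every other state. Define the linear functions

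$$r_i(x)=\sum_{h,Q}x(h,Q)\,\phi\big(H_{ii}QH_{ii}^\dagger,W(h)\big),\qquad e_i(x)=\sum_{h,Q}x(h,Q)\operatorname{tr}Q,$$

where $h$ ranges over the terminal states of user $i$ on all sub-channels. Let $\mathbf E(h,a)$ be the profile with entries $E_j=\sum x(h',Q)\,Q$, summed over $Q$ and the terminal states $h'$ of user $j$ below $(h,a)$. We optimize over flows $x$ and $\mathbf c\in[\tau,c_{\max}]^M$:

$$\max\ \sum_iu_i(c_i)\tag{P$_1$}$$

subject to

$$c_i\le(1-2\delta)\,r_i(x),\tag{4}$$

$$\sum_{i\in\mathcal T_j}e_i(x)/P_j\le1,\tag{5}$$

$$X_i(\mathbf E(h,a))\preceq x(h,a)\,X_i(\hat{\mathbf Q}).\tag{6}$$

Constraint (6) is imposed for every nonterminal $h$, every label $a$, and every $i$ in a child. Problem P$_1$ is convex, and its constraints do not involve the utilities.

A flow defines a *sampled allocation*. Starting at each root, choose a label with probability proportional to $x(h,a)$, and continue independently in each child. Each user that reaches a terminal state transmits with its chosen covariance divided by $1+\delta$. Repeating the draw in successive slots realizes the time sharing.

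### B. The CDP Algorithm

Attach a weight $w_i\ge0$ to (4), a power price $\mu_j\ge0$ to (5), and an interference price matrix $\Pi_i(h,a)\succeq0$ to (6). Users of one transmitter share its power price. At a terminal state $h$, the payoff of user $j$ is

$$(1-2\delta)w_j\,\phi\big(H_{jj}QH_{jj}^\dagger,W(h)\big)-\frac{\mu_j}{P_j}\operatorname{tr}Q-\sum_i\operatorname{tr}\big(\Pi_iH_{ji}QH_{ji}^\dagger\big).\tag{7}$$

The sum covers the users $i$ placed in a different child from $j$ at some split on the path to $h$, and $\Pi_i$ is the price at that split. With step size $\alpha$, the algorithm is as follows.

1) Set all prices and weights to zero.
2) Each user $j$ chooses a demand $c_j\in[\tau,c_{\max}]$ maximizing $u_j(c_j)-w_jc_j$. For each of its terminal states $h$, it reports the maximum $v(h)$ of (7) over $\mathcal Q_j$.
3) Working toward the roots, each cluster computes
$$v(h)=\max_a\Big[\sum_Cv(h,a,C)+\sum_i\operatorname{tr}\big(\Pi_i(h,a)X_i(\hat{\mathbf Q})\big)\Big].$$
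4) The maximizing labels are followed down from the roots. This gives a flow $x$ with entries in $\{0,1\}$.
5) Each price or weight is increased by $\alpha$ times the left side minus the right side of its constraint. It is then projected onto the nonnegative numbers or the positive semidefinite matrices.
6) Repeat steps 2–5 for a total of $n$ iterations. Output the sampled allocation of the average of the $n$ flows.

### C. Convergence Analysis

The following is our main result. Let $V>0$ be an upper bound on $\sum_i[u_i(c_{\max})-u_i(\tau)]$. We count as one operation an arithmetic operation, a logarithm, an eigendecomposition of order at most $N$, or the choice of one demand.

*Proposition 2:* Suppose the fading is $(\beta,m)$-regular, and let

$$Z=\exp\big(C_\kappa N^6(m+\beta)\varepsilon^{-8}L^6\big),$$

where $C_\kappa$ is a sufficiently large constant depending only on $\kappa$. For $0<\zeta\le1$, run the CDP algorithm with $n=\lceil Z/\zeta^2\rceil$ and $\alpha=V/\sqrt n$. Each iteration takes at most $Z$ operations. The output is feasible for P$_0$, and its rates $\hat c_i$ satisfy

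$$\sum_iu_i(\hat c_i)\ \ge\ \sup_{\mathbf c\in\mathcal R}\sum_iu_i\big((1-\varepsilon)c_i\big)-\zeta V.\tag{8}$$

If the utilities are nonnegative and not all zero, then $V=\sum_iu_i(c_{\max})$ and $\zeta=\varepsilon\tau/c_{\max}$ give total utility at least $(1-2\varepsilon)U^*$.

With Proposition 1, this yields the operation count in the abstract. Inequality (8) also covers utilities such as $\log c$. The proof rests on the fact that P$_1$ approximates the whole rate region. Put

$$\phi_{\max}=N\log(1+2M\Lambda\Gamma),\qquad\omega=\frac{\delta\tau}{2(1+n_xD\phi_{\max})}.$$

*Proposition 3:*

(a) Let $x$ be a flow and $\mathbf c\in[\tau,c_{\max}]^M$. Suppose (4)–(6) hold after adding $\omega$, or $\omega I$, to their right sides. Then the sampled allocation is feasible for P$_0$ and gives each user $i$ a rate of at least $c_i$.

(b) If the fading is $(\beta,m)$-regular, then for every $\mathbf c^*\in\mathcal R$, Problem P$_1$ has a feasible point with $c_i=\max\{(1-\varepsilon)c_i^*,\tau\}$ for all $i$.

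Proposition 3 is proved in Appendix B.

*Proof of Proposition 2:* Write $U(\mathbf c)=\sum_iu_i(c_i)$, and let $U_1$ be the optimal value of P$_1$. At iteration $l$, collect the prices and weights in $\lambda_l$, the demands in $\mathbf c_l$, and the constraint differences in $f_l$. We use the Euclidean norm, with the Frobenius norm on matrix blocks.

Each block of $f_l$ is bounded by a polynomial in $MKN\Gamma/\varepsilon$. By (3), there is thus a bound $\Theta$ on $\|f_l\|$ such that $\Theta^4$, $16/\omega^4$ and the work per iteration are all at most $Z$.

By backward induction, steps 2–4 maximize the Lagrangian over all flows and demands. Comparison with an optimum of P$_1$ gives $U(\mathbf c_l)-\langle\lambda_l,f_l\rangle\ge U_1$. Projection does not increase the norm, so

$$\|\lambda_{l+1}\|^2\le\|\lambda_l\|^2+2\alpha\big(U(\mathbf c_l)-U_1\big)+\alpha^2\Theta^2 .$$

Let bars denote averages over $l=0,\dots,n-1$. Summing and using concavity gives

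$$0\le\|\lambda_n\|^2\le2\alpha n\big(U(\bar{\mathbf c})-U_1\big)+n\alpha^2\Theta^2.\tag{9}$$

Therefore $U(\bar{\mathbf c})\ge U_1-\alpha\Theta^2/2\ge U_1-\zeta V$.

In each block $\lambda_{l+1}\succeq\lambda_l+\alpha f_l$, so $\bar f\preceq\lambda_n/(\alpha n)$. Since $U(\bar{\mathbf c})-U_1\le V$, (9) gives

$$\frac{\|\lambda_n\|}{\alpha n}\le\Big(\frac2{\sqrt n}+\frac{\Theta^2}n\Big)^{1/2}\le2n^{-1/4}\le\omega .$$

The constraints are affine, so Proposition 3(a) applies to $(\bar x,\bar{\mathbf c})$ and gives $\hat c_i\ge\bar c_i$. Proposition 3(b) bounds $U_1$ from below, and (8) follows.

For nonnegative utilities, concavity gives $u_i((1-\varepsilon)c)\ge(1-\varepsilon)u_i(c)$ and $\zeta V\le\varepsilon\sum_iu_i(\tau)$. The last sum is at most $U^*$, because $\hat c_i\ge\tau$ for every $i$. ∎

Time sharing can be removed at a cost that is small for users who occupy many sub-channels.

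*Proposition 4:* Let $\nu=3\varepsilon^{-2}\log(4M)$ and $\Delta=2\nu N\log(1+\Gamma)$. Take one independent draw per sub-channel from a feasible allocation with rates $\hat c_i$. With probability at least $1/2$, silencing and scaling turn these draws into a feasible static allocation with

$$c_i\ge(1-2\varepsilon)\hat c_i-\Delta\quad\text{for all }i.$$

For the output of Proposition 2 with nonnegative utilities, its total utility is at least $(1-4\varepsilon)U^*-\sum_iu_i(\Delta)$.

*Proof:* Let $\ell=N\log(1+\Gamma)$. Silence a transmitter on any sub-channel where it uses a fraction $y>1/\nu$ of its budget. By (1) and concavity, each of its users loses at most $N\log(1+\Gamma y)\le\nu y\ell$ there. The remaining mean rate $m_i$ is therefore at least $\hat c_i-\nu\ell$.

A transmitter's budget fractions are now independent and lie in $[0,1/\nu]$. By the Chernoff bound, their sum exceeds $1+\varepsilon$ with probability at most $e^{-\varepsilon^2\nu/3}=1/(4M)$. A user's rates are independent and lie in $[0,\ell]$. Their sum falls below $(1-\varepsilon)m_i-\nu\ell$ with probability at most

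$$\exp\big(-(\varepsilon m_i+\nu\ell)^2/(2m_i\ell)\big)\le e^{-2\varepsilon\nu}\le1/(4M).$$

Take a union bound and divide all covariances by $1+\varepsilon$, which reduces rates by at most that factor. The utility bound follows because nonnegative concave functions are subadditive. ∎

### D. Comparison with Ordinary Interference Pricing

For $N=1$, (7) has the form of the linearized payoff in [2], namely a weighted rate minus linear charges. Each node needs only its incoming or outgoing channels, the node positions and the global parameters. The difference is that a receiver posts a price for each label history.

Ordinary prices carry no comparable guarantee. Take two users and two sub-channels, with direct gains 1, cross gains $Y$ and budgets 2. Equal powers satisfy the KKT conditions for the sum rate and yield $4\log(1+1/(1+Y))$, which tends to zero as $Y$ grows. Frequency division yields $2\log3$.

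The guarantee is costly. The CDP algorithm maintains far more prices than there are channel coefficients, and we have not optimized its exponents. Proposition 2 is a complexity result and does not provide a low-overhead protocol.

## IV. Hardness Results

Path loss alone does not make the multi-antenna problem approximable, and the additive term in Proposition 4 cannot be omitted.

*Proposition 5:* Let $g(d)=\min\{1,d^{-4}\}$ and $K=1$, and fix $\xi>0$.

(a) For $N=2$, $\Gamma=1$ and arbitrary rank-one fading matrices of norm one, it is NP-hard to approximate the maximum sum rate in P$_0$ within a factor $M^{1-\xi}$.

(b) For $N=1$, no fading and $\Gamma$ polynomial in $M$, it is NP-hard to approximate the maximum static weighted sum rate within a factor $16/17+\xi$.

*Proof:* (a) We reduce from independent set, as in [6]. Take a graph on the users with independence number $\iota$. Give each user its own transmitter with unit budget, and place all nodes within unit distance of each other. Let $\Xi_{ji}=\operatorname{diag}(1,0)$ if $j=i$ or $j\sim i$, and $\operatorname{diag}(0,1)$ otherwise. Writing $p_i$ for the power on the first antenna, we have $\rho_i=\log(1+\gamma_i)$ with $\gamma_i=p_i/(1+\sum_{j\sim i}p_j)$.

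An independent set achieves $\iota\log2$. For an upper bound, give the vertices independent exponential clocks of rates $p_i$. Those that ring before all their neighbors form an independent set. Taking its expected size gives $\sum_i\gamma_i/(1+\gamma_i)\le\iota$. Also

$$\log(1+\gamma)\le\frac{\gamma}{1+\gamma}\big(1+\log(1+\gamma)\big).$$

Hence $\sum_i\rho_i\le\iota(1+\log(1+\sum_ip_i))$, whose mean is at most $\iota(1+\log(1+M))$. The claim follows because approximating $\iota$ within $M^{1-\xi}$ is NP-hard for every $\xi>0$ [19].

(b) Take a graph with $M/2$ edges and no isolated vertices, and let $Y=10M^3$. Represent the vertices by disks of diameter one on a line, with gaps $Y$. Each ordered pair of adjacent vertices is a user that transmits from the first disk to the second. It has its own transmitter, budget $P=Y^3$ and utility $c_i/(Pg_{ii})$.

If the users crossing a cut in one direction transmit at full power, each obtains utility at least $1-(M+1)/Y$. Conversely, call a disk *loud* if some transmitter in it uses power at least $Y^2$. A user with power $p_i$ has utility at most $p_i/(PW_i)\le1$. This is at most $1/Y$ unless the user goes from a loud disk to one that is not loud. The optimum is thus within $M(M+1)/Y$ of the maximum cut, which is NP-hard to approximate within $16/17+\xi$ [20]. ∎

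Adding independent Gaussian scattering of any fixed strength to the channels in (a) brings them under Propositions 1 and 2.

## V. Conclusions

In planar networks with regular fading, the time-sharing rate region of linear MIMO-OFDM transmission is approximated within $1-\varepsilon$ by one convex program. With a fixed number of antennas and Rayleigh or Rician fading, its size is quasi-polynomial in $M$, $K$ and $\Gamma$. Its multipliers are contingent interference prices, and updating them leads to a near-optimal allocation for concave non-separable utilities.

It remains open whether polynomial time is possible under Rayleigh fading, and how much of the gain survives with very short labels. Interference decoding and precoding across sub-channels are outside the model considered here.

## Appendix A: Proof of Proposition 1

Put $\Xi=6(\bar G+G)$ and divide $g$ by 36. Except with probability $(MK)^{-2}$, all Gaussian entries have squared modulus at most $4\log(MKN)$. Then $\|\bar G+G\|\le z:=a_0+2N\sqrt{\log(MKN)}$, so we can take $\beta=36z^2$.

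Suppose that $m$ receivers violate condition 2 for a set of $n\ge m$ transmitters. Then there are unit vectors $y_i,v_j$ with

$$\sum_{i,j}\big|y_i^\dagger(\bar G_{ji}+G_{ji})v_j\big|^2<nm/36 .$$

Move these vectors to fixed $1/(12z)$-nets of the unit spheres, each with at most $(25z)^{2N}$ points. Each modulus changes by at most $1/6$, so the new sum is less than $nm/9$.

For fixed nodes and net points, the $q=nm$ terms are squared moduli of independent complex Gaussians of unit variance. The joint density of these Gaussians is at most $\pi^{-q}$. The probability of such a small sum is therefore at most $(q/9)^q/q!\le e^{-q}$.

With $Y=M(25z)^{2N}$, there are at most $Y^{n+m}\le Y^{2n}$ choices of nodes and net points. For $m=\lceil\log(2Y^2M^2K^3)\rceil$, the union bound is $K\sum_{n\ge1}(Y^2e^{-m})^n\le(MK)^{-2}$. ∎

## Appendix B: Proof of Proposition 3

The function $\phi(A,W)$ is nondecreasing in $A\succeq0$, and is nonincreasing and convex in $W\succ0$ [21]. For $\gamma=\operatorname{tr}(W^{-1}A)$ and $y\ge1$, the eigenvalues of $W^{-1}A$ give

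$$\log(1+\gamma)\le\phi(A,W)\le\gamma,\qquad\phi(A/y,W)=\phi(A,yW)\ge\phi(A,W)/y.\tag{10}$$

For a profile, write $\gamma_i=\operatorname{tr}(W_i^{-1}A_{ii})$ and $p_i=\operatorname{tr}Q_i$.

### A. Proof of Part (a)

Consider the sampling before the division by $1+\delta$. It selects each pair $(h,a)$ with probability $x(h,a)$. Condition on a terminal pair $(h,Q)$ of user $i$, of probability $x'>0$.

Every other user leaves the cluster of $i$ at exactly one split $(h',a)$ on the path to $h$. There it is either silenced or placed in another child. Children are sampled independently, so the conditional mean interference from the other children is $X_i(\mathbf E(h',a))/x(h',a)$. Since $x(h',a)\ge x'$, the relaxed constraint (6) gives

$$\mathbb E[W_i\mid h,Q]\preceq W(h)+\frac{D\omega}{x'}I\preceq\Big(1+\frac{D\omega}{x'}\Big)W(h).$$

By Jensen's inequality and (10), this event contributes at least

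$$(x'-D\omega)\,\phi\big(H_{ii}QH_{ii}^\dagger,W(h)\big)$$

to the mean rate. The same lower bound is trivial when $x'=0$. The total rate is thus at least $r_i(x)-n_xD\omega\phi_{\max}$.

Dividing by $1+\delta$ restores the power constraints, since $\omega\le\delta$. It leaves a rate of at least $(1-\delta)r_i(x)-n_xD\omega\phi_{\max}$. The relaxed constraint (4) gives $(1-2\delta)r_i(x)\ge c_i-\omega$, and in particular $r_i(x)\ge\tau/2$. The rate is therefore at least

$$c_i-\omega+\delta\tau/2-n_xD\omega\phi_{\max}=c_i.\qquad∎$$

### B. Standard Profiles

Call a profile *standard* if $Q_i\in\mathcal Q_i$ and $p_i\le\Lambda P_i$ for all $i$, and $\gamma_i\ge\delta^2/2$ for all active $i$.

*Lemma 1:* For $\mathbf c^*\in\mathcal R$, put $c_i'=(1-\delta)c_i^*+\tau/\delta$. Some feasible allocation uses only standard profiles and has rates at least $(1-6\delta)c_i'$.

*Proof:* We modify an allocation achieving $\mathbf c^*$ in four steps.

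1) Serving one uniformly chosen user on the first sub-channel, at full power on its best beam, gives every user a rate of at least $1/(2M\Gamma)$. Mix in this allocation with weight $\delta$. The rates become at least $c_i'$.

2) In each profile let $\theta_i=\min\{1,\gamma_i/\delta\}$. Independently for each user, transmit $Q_i/\theta_i$ with probability $\theta_i$, and otherwise stay silent. Mean covariances do not increase. By Jensen's inequality, the mean rate of $i$ given that it transmits is at least
$$\phi_i:=\phi(A_{ii}/\theta_i,W_i)\ge\log(1+\delta)\ge\delta/2 .$$
Moreover $\theta_i\phi_i\ge(1-\delta/2)\rho_i$. This is immediate if $\theta_i=1$, and follows from $\rho_i\le\gamma_i$ otherwise.

3) In each resulting profile, simultaneously silence all users with $\gamma_i<\delta^2$ or $p_i>\Lambda P_i$. The other users can only benefit. The first rule costs a transmitting user at most $\delta^2\le2\delta\phi_i$. If $y=p_i/P_i>\Lambda$, then by (1) the second rule costs at most $N\sqrt{\Gamma y}\le\tau y$. Its total mean cost is at most $\tau\le\delta c_i'$. The rates are now at least $(1-4\delta)c_i'$.

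4) Replace each $Q_i$ by $\lceil Q_i/(1+\delta)\rceil$. By (2), rounding adds at most $MKN\eta P_i\le\delta P_i/2$ to a transmitter's total power. The budgets and the bounds $p_i\le\Lambda P_i$ are thus preserved. Rounding adds at most $M\eta\Gamma I\preceq\delta I$ to each $W_i$. Hence $\rho_i$ and $\gamma_i$ fall by at most a factor $(1+\delta)^2\le2$, which proves the lemma. ∎

For the next three lemmas, fix a standard profile and assume regular fading. Note that $\operatorname{tr}A_{ji}\le\beta p_jg_{ji}$. Let $n_1=\lceil N+2N^2/\delta^2\rceil$.

*Lemma 2:* For any set $J$ of at least $n_1m$ active users, fewer than $m$ receivers $i$ violate

$$\sum_{j\in J}A_{ji}\succeq\frac{|J|}{n_1N}\Big(\min_{j\in J}p_jg_{ji}\Big)I.\tag{11}$$

*Proof:* Suppose a transmitter has $n>N$ active users, with total covariance $\bar Q$. Let $\bar Q^+$ be its pseudo-inverse. The numbers $\operatorname{tr}(\bar Q^+Q_i)$ sum to at most $N$, so one of these users has $Q_i\preceq(N/n)\bar Q$. Equivalently, $Q_i\preceq\frac N{n-N}(\bar Q-Q_i)$.

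All $n$ signals reach receiver $i$ through the same channel. Hence $A_{ii}\preceq\frac N{n-N}W_i$, and $\delta^2/2\le\gamma_i\le N^2/(n-N)$. This gives $n\le n_1$.

It follows that $J$ involves at least $|J|/n_1\ge m$ distinct transmitters. Choose one user of $J$ at each. Its leading unit eigenvector $v_j$ satisfies $Q_j\succeq(p_j/N)v_jv_j^\dagger$. Now apply Definition 1. ∎

For a cluster of more than 40 users, cut the square of side $4R$ centered at $o$ into $36T^2$ equal *cells*. Each has diameter less than $d_0$. Let

$$n_2=n_1m+\lceil2\kappa n_1N\beta/\delta^2\rceil,\qquad b=144T^2n_2 .$$

*Lemma 3:* Every cluster has at most $b$ active long users.

*Proof:* This is clear for clusters of at most 40 users. In a larger cluster, every long user has an endpoint in a cell. If the lemma fails, some cell holds the transmitters of $2n_2$ active long users, or the receivers of $2n_2$ such users.

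Order these users by decreasing $p_j$ in the first case, and by decreasing $p_jg_{jj}$ in the second. Let $J$ be the first half. Since $n_2\ge m$, some $i$ in the second half satisfies (11).

For $j\in J$, we have $d_{ji}\le d_{ii}+d_0\le2d_{ii}$ in the first case and $d_{ji}\le2d_{jj}$ in the second. In both cases $p_jg_{ji}\ge p_ig_{ii}/\kappa$. Then (11) gives $\gamma_i\le\kappa n_1N\beta/n_2<\delta^2/2$, a contradiction. ∎

### C. Sparse Sketches

*Lemma 4:* There is an integer $s\ge b$, with $s=O(N^4(m+\beta)\varepsilon^{-8}L^4)$, for which the following holds. Take any standard profile $\mathbf Q$, cluster and ring index, and let $F$ be the set of active long users. Then some sketch $\hat{\mathbf Q}$ with at most $s$ nonzero entries satisfies

$$X_i(\mathbf Q)\preceq X_i(\hat{\mathbf Q})\preceq(1+3\delta)X_i(\mathbf Q)+M_i\eta\Gamma I\tag{12}$$

for every $i$ in a child, where $M_i$ is the number of users in the other children.

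*Proof:* Abbreviate $X_i=X_i(\mathbf Q)$. For $i$ and an active $j$ in different children, let $\sigma_{ji}$ be the least $\sigma\ge0$ with $A_{ji}\preceq\sigma X_i$. Then

$$\sigma_{ji}\le1,\qquad\sum_j\sigma_{ji}\le\sum_j\operatorname{tr}(X_i^+A_{ji})\le N.\tag{13}$$

Put $\sigma_j=\max_i\sigma_{ji}$, or zero if there is no such $i$. We first bound $\sum_j\sigma_j$.

By (13) and Lemma 3, pairs with $j\in F$ or $i\in F$ contribute at most $(N+1)b$. The other pairs are covered by $72T^2$ *blocks*, two for each cell:

- The sources $j$ are the active inner users with transmitters in the cell, and the receivers $i$ are those of the outer users.
- The sources are the active outer users, and the receivers are those of inner users that lie in the cell.

Inner and outer endpoints are more than $d_0$ apart. Replacing an inner endpoint by another in the same cell therefore changes $g_{ji}$ by at most a factor $\kappa$. In a block of the first kind, order the sources by decreasing $p_j$. In one of the second kind, order them by decreasing $p_jg_{ji_0}$, for a fixed receiver $i_0$ of the block. In either case, for every receiver $i$ of the block,

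$$p_{j'}g_{j'i}\ge\kappa^{-2}p_jg_{ji}\quad\text{whenever }j'\text{ is not after }j.\tag{14}$$

Apply Lemma 2 to the prefixes of this order of sizes $n_1m,2n_1m,4n_1m,\dots$. At most $m(1+\log_2M)$ receivers violate (11) for some prefix. Let $i$ be any other receiver of the block, and let $j$ have rank $n\ge n_1m$. One of the prefixes has size in $(n/2,n]$. By (11) and (14),

$$X_i\succeq\frac{n\,p_jg_{ji}}{2\kappa^2n_1N}\,I,\qquad\text{so}\qquad\sigma_{ji}\le\frac{2\kappa^2n_1N\beta}n .$$

Sum over $n$, and use (13) for the first $n_1m$ sources and the exceptional receivers. This gives $\sum_j\sigma_j\le\sigma^*$, where

$$\sigma^*=(N+1)b+72T^2\big[n_1m+Nm(1+\log_2M)+2\kappa^2n_1N\beta(1+\log M)\big].$$

In particular $\sigma^*=O(N^4(m+\beta)\varepsilon^{-6}L^3)$. Set $n_3=3\delta^{-2}\log(8MN)$ and $s=\lceil2(n_3\sigma^*+1)\rceil$.

Keep each active user $j$ of the children independently with probability $\theta_j=\min\{1,n_3\sigma_j+1/M\}$. Let $\tilde Q_j=Q_j/\theta_j$ if $j$ is kept, and $\tilde Q_j=0$ otherwise. By Markov's inequality, at most $s$ users are kept with probability at least $1/2$.

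We use the matrix Chernoff bound [22, Theorem 1.1] in the following form. Suppose independent positive semidefinite matrices of order at most $N$ have norms at most $1/n_3$, and their means sum to $I$. Then their sum lies between $(1-\delta)I$ and $(1+\delta)I$, except with probability at most $2Ne^{-\delta^2n_3/3}=1/(4M)$.

Apply this to the terms of $X_i(\tilde{\mathbf Q})$, conjugated by $X_i^{-1/2}$ on the range of $X_i$. Terms with $\theta_j<1$ have norm at most $\sigma_j/\theta_j\le1/n_3$. The other terms are deterministic and can be split into small equal pieces. By a union bound over $i$, some outcome keeps at most $s$ users and satisfies

$$(1-\delta)X_i\preceq X_i(\tilde{\mathbf Q})\preceq(1+\delta)X_i\quad\text{for all }i.$$

Put $\hat Q_j=\lceil\tilde Q_j/(1-\delta)\rceil$. Since $\theta_j\ge1/M$, its trace is at most $2M\Lambda P_j$, so $\hat Q_j\in\mathcal Q_j$. Now (12) follows from (2) and $(1+\delta)/(1-\delta)\le1+3\delta$. ∎

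### D. Proof of Part (b)

On each sub-channel, draw a profile $\mathbf Q$ from the allocation of Lemma 1 and descend from the root. At each nonterminal state reached, draw a fresh uniform ring index $t$. Let $F$ be the set of active long users, and take the sketch from Lemma 4. At a terminal state of user $i$, choose $Q_i$.

Let $x(h,a)$ be the probability that $h$ is reached and $a$ is chosen. This is a flow. Each user either chooses its original covariance or is silenced, so (5) holds. Whenever $(h,a)$ is chosen we have $X_i(\mathbf Q)\preceq X_i(\hat{\mathbf Q})$. Taking expectations on this event gives (6).

An active user is silenced at a split only if it has an endpoint in the ring. Given $\mathbf Q$ and the earlier choices, this has probability at most $2/T$. Hence, given $\mathbf Q$, an active user $i$ reaches a terminal state $h$ with probability at least $1-2D/T\ge1-\delta$.

The other children at different splits on the path to $h$ are disjoint. Summing (12) along the path therefore gives

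$$W(h)\preceq I+(1+3\delta)(W_i-I)+M\eta\Gamma I\preceq(1+3\delta)W_i .$$

By (10) and Lemma 1,

$$(1-2\delta)\,r_i(x)\ge\frac{(1-2\delta)(1-\delta)(1-6\delta)}{1+3\delta}\,c_i'\ge(1-12\delta)c_i' .$$

Since $\delta=\varepsilon/13<1/13$, the right side is at least $\max\{(1-\varepsilon)c_i^*,\tau\}$. This number lies in $[\tau,c_{\max}]$, so (4) holds at the required point. ∎

## References

[1] J. Huang, R. A. Berry, and M. L. Honig, "Distributed interference compensation for wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 5, 2006.

[2] C. Shi, R. A. Berry, and M. L. Honig, "Distributed interference pricing for OFDM wireless networks with non-separable utilities," *Proc. CISS*, 2008.

[3] C. Shi, R. A. Berry, and M. L. Honig, "Monotonic convergence of distributed interference pricing in wireless networks," *Proc. IEEE ISIT*, 2009.

[4] G. Scutari, F. Facchinei, P. Song, D. P. Palomar, and J.-S. Pang, "Decomposition by partial linearization: Parallel optimization of multi-agent systems," *IEEE Trans. Signal Process.*, vol. 62, no. 3, 2014.

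[5] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Trans. Signal Process.*, vol. 59, no. 9, 2011.

[6] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[7] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Coordinated beamforming for MISO interference channel: Complexity analysis and efficient algorithms," *IEEE Trans. Signal Process.*, vol. 59, no. 3, 2011.

[8] W. Yu and R. Lui, "Dual methods for nonconvex spectrum optimization of multicarrier systems," *IEEE Trans. Commun.*, vol. 54, no. 7, 2006.

[9] Z.-Q. Luo and S. Zhang, "Duality gap estimation and polynomial time approximation for optimal spectrum management," *IEEE Trans. Signal Process.*, vol. 57, no. 7, 2009.

[10] L. Liu, R. Zhang, and K.-C. Chua, "Achieving global optimality for weighted sum-rate maximization in the K-user Gaussian interference channel with multiple antennas," arXiv:1202.2231.

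[11] T. Kesselheim, "Approximation algorithms for wireless link scheduling with flexible data rates," arXiv:1205.1331.

[12] M. M. Halldórsson and T. Tonoyan, "Universal framework for wireless scheduling problems," arXiv:1705.10104.

[13] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, no. 5, 1998.

[14] S. Har-Peled and M. Mendel, "Fast construction of nets in low-dimensional metrics and their applications," *SIAM J. Comput.*, vol. 35, no. 5, 2006.

[15] M. Langberg and L. J. Schulman, "Universal ε-approximators for integrals," *Proc. ACM-SIAM SODA*, 2010.

[16] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, no. 6, 2011.

[17] R. K. Martin, R. L. Rardin, and B. A. Campbell, "Polyhedral characterization of discrete dynamic programming," *Oper. Res.*, vol. 38, no. 1, 1990.

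[18] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM J. Optim.*, vol. 19, no. 4, 2009.

[19] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory Comput.*, vol. 3, 2007.

[20] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, no. 4, 2001.

[21] S. N. Diggavi and T. M. Cover, "The worst additive noise under a covariance constraint," *IEEE Trans. Inf. Theory*, vol. 47, no. 7, 2001.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, no. 4, 2012.
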